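# Rigidity of One-Step Distributional Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional reinforcement learning, the greedy control operator is not a contraction. The one-step operator of Achab et al. (2023) is a $\gamma$-contraction in every Wasserstein metric, but it discards all randomness after the first transition. We show that this loss is forced. In every finite MDP with $k\ge2$ actions and for $1<p<\infty$, the one-step operator is the *only* $\gamma$-contraction in $p$-Wasserstein distance that agrees with the greedy operator on point masses.

We then compute exactly what a larger modulus buys. Consider operators whose means follow value iteration, and which perform the full greedy update whenever the action gap is at least $c$ times the spread of the greedy action. For $p=1,2,\infty$, with spread measured respectively by the mean absolute deviation, the standard deviation and the range, the smallest Lipschitz constants are
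$$\gamma\Bigl(1+\frac{2}{\log(1+c)}\Bigr),\qquad \gamma\sqrt{1+\frac4{c^2}},\qquad \gamma\Bigl(1+\frac2c\Bigr).$$
If the full update is instead required when all actions carry the same distribution, we determine the optimal constant for every $p$. It equals $\gamma\sqrt{2k/(k+1)}$ for $p=2$ and $\gamma(3-2/k)$ for $p=1,\infty$. All these constants hold in every MDP and are attained by explicit operators.

## 1 Introduction

A reinforcement learning agent seeks to maximize the expectation of its discounted return. When the model is known, this is done by iterating the Bellman optimality operator, which contracts at the rate of the discount factor $\gamma$. Distributional reinforcement learning (DistrRL) propagates the law of the return along with its expectation (Bellemare et al., 2017). For a fixed policy, the resulting operator is again a $\gamma$-contraction, in Wasserstein distance. In control it is discontinuous: a small change in the means can switch the greedy action, and hence the whole distribution that is propagated.

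Achab et al. (2023), building on Achab (2020), asked whether DistrRL can be formulated so that control is contractive too. Their *one-step* operator achieves this by replacing the distribution at the next state by a point mass at its value. Its fixed point records the randomness of a single transition. This looks like an extreme choice among many possible ones, and it prompts our question: *how much more of the return distribution can a Wasserstein-contractive control operator keep?*

**Related work.** Existing negative results concern greedy selection. Bellemare et al. (2017, Propositions 1–2) show that greedy operators are not contractions and may have no fixed point. Bringas Miranda et al. (2026) give an example where the moments fail to converge under every greedy selection rule. Convergence holds when the optimal policy is unique, because the action gap eventually freezes the greedy policy (Rowland et al., 2018; Bellemare et al., 2023, Chapter 7). Jhaveri et al. (2025) obtain convergent iterates without uniqueness through entropy regularization. Rowland et al. (2019) and Marthe et al. (2023) characterize the *statistics* that dynamic programming can evaluate or optimize. To our knowledge, no earlier work classifies Wasserstein-contractive control operators or finds their optimal moduli. Our lower bounds apply to arbitrary maps, which may depend on the whole model and need not come from a policy.

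We borrow two ideas from analysis. One is the link between order preservation and $L^1$-nonexpansiveness (Crandall & Tartar, 1980). The other is the linearization of Lipschitz maps by averaging over translations (Lindenstrauss, 1964; Benyamini & Lindenstrauss, 2000).

**Contributions.**

- We prove that the one-step operator is the unique $\gamma$-contractive extension of the greedy update from point masses, for $1<p<\infty$. For $p=2$ we add a stability estimate (Theorem 3.2).
- We find the optimal modulus of an operator that is exact above a given action gap, for $p=1,2,\infty$ (Theorem 4.1). This gives the exact threshold above which a contractive backup can recover the optimal return distribution (Proposition 4.2).
- We find, for all $p$, the optimal modulus of an operator that is exact when the choice of action is irrelevant (Theorem 4.3).

Section 2 recalls the operators. Section 3 states the rigidity theorem, and Section 4 gives the optimal operators beyond one step. The main proofs are in the appendices.

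**Notations.** We identify a boundedly supported law on $\mathbb R$ with its quantile function. These functions form the convex cone $\mathcal Q$ of bounded nondecreasing functions on $(0,1)$, modulo null sets, and $W_p(q,q')=\|q-q'\|_p$. *Sums and scalar multiples always refer to quantile functions, never to mixtures.* In particular, constants are point masses.

For an integrable $f$, put $Ef=\int_0^1f$ and $f^\circ=f-Ef$. We use three measures of spread:
$$s_1(q)=\|q^\circ\|_1,\qquad s_2(q)=\|q^\circ\|_2,\qquad s_\infty(q)=\sup q-\inf q .$$
The convex order $f\le_{\rm cx}f'$ means that $E\varphi(f)\le E\varphi(f')$ for all convex $\varphi$. Equivalently, $Ef=Ef'$ and $E(f-t)_+\le E(f'-t)_+$ for all $t\in\mathbb R$.

## 2 Background on distributional control

### 2.1 Markov decision process

Fix a finite MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ with $\mathcal A=\{1,\dots,k\}$, $k\ge2$, rewards $r(x,a,x')$ and $0<\gamma<1$. Given $(x,a)$, let $X'\sim P(\cdot|x,a)$, and let $U$ be uniform on $(0,1)$ and independent of everything else. The Bellman optimality operator
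$$(TQ)(x,a)=\mathbb E\bigl[r(x,a,X')+\gamma\max_{a'}Q(X',a')\bigr]$$
has fixed point $Q^*$. Put $V^*(x)=\max_aQ^*(x,a)$.

### 2.2 The greedy and one-step operators

Let $\mathcal D=\mathcal Q^{\mathcal X\times\mathcal A}$, with the metrics $\overline W_p(\mu,\mu')=\max_{x,a}\|\mu^{(x,a)}-\mu'^{(x,a)}\|_p$. Write $Q_\mu(x,a)=E\mu^{(x,a)}$ and $V_\mu(x)=\max_aQ_\mu(x,a)$. For a stationary policy $\pi$ and $A'\sim\pi(\cdot|X')$, define
$$(\mathcal T^\pi\mu)^{(x,a)}=\operatorname{Law}\bigl(r(x,a,X')+\gamma\,\mu^{(X',A')}(U)\bigr).$$
This is a $\gamma$-contraction in each $\overline W_p$, and its fixed point $\mu_\pi$ is the collection of return distributions (Bellemare et al., 2017).

The *greedy operator* is $\mathcal T\mu=\mathcal T^\pi\mu$ with $\pi$ greedy for $Q_\mu$. We only use it on inputs where tie-breaking has no effect. The *one-step operator* is
$$(\mathscr T\mu)^{(x,a)}=\operatorname{Law}\bigl(r(x,a,X')+\gamma V_\mu(X')\bigr).$$
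Achab et al. (2023) show that it is a $\gamma$-contraction in $\overline W_p$ for $1\le p\le\infty$. Its fixed point is $\nu_*^{(x,a)}=\operatorname{Law}(r(x,a,X')+\gamma V^*(X'))$.

## 3 Rigidity of the one-step operator

### 3.1 Formal definitions

An *operator* is any map $\mathcal S:\mathcal D\to\mathcal D$. We denote by $\operatorname{Lip}_p(\mathcal S)$ its Lipschitz constant for $\overline W_p$.

**Definition 3.1 (Lift).** An operator $\mathcal S$ is a *lift* if $Q_{\mathcal S\mu}=TQ_\mu$ for all $\mu$.

Both $\mathcal T$ and $\mathscr T$ are lifts. Comparing $\mu$ with $\mu+t$ shows that every lift has $\operatorname{Lip}_p\ge\gamma$.

A *profile* $\mathbf q=(q_1,\dots,q_k)\in\mathcal Q^k$ lists the distributions at one state. Let $v(\mathbf q)=\max_aEq_a$, and call an entry *greedy* if its mean is $v(\mathbf q)$. We write $q_*$ for a greedy entry. The *action gap* $g(\mathbf q)$ is the largest mean minus the second largest, so it vanishes at ties. For the metric $d_p(\mathbf q,\mathbf q')=\max_a\|q_a-q_a'\|_p$, the map $v$ is $1$-Lipschitz and $g$ is $2$-Lipschitz.

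**Definition 3.2 (Exactness).** A *region* is a set $\mathcal R$ of profiles that is stable under adding one constant to all entries, and in each member of which all greedy entries coincide. An operator $\mathcal S$ is *exact on $\mathcal R$* if $\mathcal S\mu=\mathcal T\mu$ whenever $\mu^{(x,\cdot)}\in\mathcal R$ for all $x$.

For example, $\mathscr T$ is *exact on point masses*, that is, on the region of profiles with constant entries.

**Definition 3.3 (Backup rule).** A *rule* is a map $M:\mathcal Q^k\to\mathcal Q$ with $EM(\mathbf q)=v(\mathbf q)$. It is exact on $\mathcal R$ if $M(\mathbf q)=q_*$ there. It induces the operator
$$(\mathscr T_M\mu)^{(x,a)}=\operatorname{Law}\bigl(r(x,a,X')+\gamma\,M(\mu^{(X',\cdot)})(U)\bigr).\tag{1}$$

The one-step operator corresponds to $M=v$. The next lemma shows that rules suffice for minimizing Lipschitz constants, whatever the MDP.

**Lemma 3.1 (Reduction to rules).** Let $1\le p\le\infty$ and let $\mathcal R$ be a region.

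1. If $M$ is a rule exact on $\mathcal R$, then $\mathscr T_M$ is a lift exact on $\mathcal R$, and $\operatorname{Lip}_p(\mathscr T_M)\le\gamma\operatorname{Lip}_p(M)$.
2. If $\mathcal S$ is a lift exact on $\mathcal R$, then some rule $M$ exact on $\mathcal R$ satisfies $\gamma\operatorname{Lip}_p(M)\le\operatorname{Lip}_p(\mathcal S)$.

*Proof.* For the bound in part 1, couple the two outputs by using the same $(X',U)$. The other claims in part 1 follow from (1).

For part 2, fix $(x_0,a_0)$ and set
$$\mu[\mathbf q]^{(x,a)}=q_a-r(x_0,a_0,x)/\gamma,\qquad M(\mathbf q)=\gamma^{-1}(\mathcal S\mu[\mathbf q])^{(x_0,a_0)}.$$
The map $\mathbf q\mapsto\mu[\mathbf q]$ is an isometry, which gives the bound. The shifts cancel the rewards at $(x_0,a_0)$. Hence the lift property gives $EM=v$, and exactness gives $M(\mathbf q)=q_*$ on $\mathcal R$. ∎

### 3.2 Main properties

**Theorem 3.2 (Rigidity).**

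1. Let $1<p\le\infty$. If $\mathcal S$ is a lift with $\operatorname{Lip}_p(\mathcal S)\le\gamma$, then $\mathcal S\mu$ depends on $\mu$ only through $V_\mu$.
2. For $1<p<\infty$, the one-step operator is the only operator that is exact on point masses and has $\operatorname{Lip}_p\le\gamma$. For $p=\infty$, it is the only such lift.
3. Let $\mathcal S$ be a lift, exact on point masses, with $\operatorname{Lip}_2(\mathcal S)=\kappa<\infty$. Then for every $\mu$,
$$\overline W_2(\mathcal S\mu,\mathscr T\mu)\le\sqrt{\kappa^2-\gamma^2}\,\Bigl(\tfrac12\max_xg(\mu^{(x,\cdot)})+2\max_{x,a}s_2(\mu^{(x,a)})\Bigr).$$

Thus, at modulus $\gamma$, no randomness can be carried from one iteration to the next. The reason is that shifting the greedy entries by $t$ moves the output mean by $\gamma t$, which uses up the whole Lipschitz budget. The other entries can move at the same time, so they cannot affect the output. At a tie, each greedy entry can in turn be treated as one of these other entries.

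**Example 3.4 (The endpoints).** Both restrictions on $p$ in part 2 are needed.

For $p=1$, let $\sigma(\mathbf q)=\min_a\min_{z\in\mathbb R}\|q_a-z\|_1$. Let $M(\mathbf q)$ put mass $\frac12$ at each of $v(\mathbf q)\pm\sigma(\mathbf q)$. Then
$$\|M(\mathbf q)-M(\mathbf q')\|_1=\max\{|v(\mathbf q)-v(\mathbf q')|,\,|\sigma(\mathbf q)-\sigma(\mathbf q')|\}\le d_1(\mathbf q,\mathbf q').$$
So $\mathscr T_M$ is a $\gamma$-contractive lift, exact on point masses and different from $\mathscr T$.

For $p=\infty$, using the pointwise maximum $\max_aq_a$ in (1) gives a $\gamma$-contraction that is exact on point masses but is not a lift.

## 4 Optimal operators beyond one step

Banach's theorem only needs a modulus below $1$. We now determine what the interval between $\gamma$ and $1$ allows.

### 4.1 Exactness above an action gap

For $p\in\{1,2,\infty\}$ and $c>0$, consider the region
$$\mathcal R_{p,c}=\{\mathbf q:\ g(\mathbf q)>0\ \text{ and }\ g(\mathbf q)\ge c\,s_p(q_*)\}.$$
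For $w\ge0$, let $K_wq$ be $q$ clipped to the interval $[\ell,\ell+w]$, with $\ell$ chosen to preserve the mean. This is well defined by Lemma B.1. Writing $v=v(\mathbf q)$ and $g=g(\mathbf q)$, define
$$
\begin{aligned}
M_{1,c}(\mathbf q)&=v+\min\Bigl\{1,\ \frac{\log(1+g/s_1(q_*))}{\log(1+c)}\Bigr\}\,q_*^\circ,\\
M_{2,c}(\mathbf q)&=v+\min\Bigl\{1,\ \frac{g}{c\,s_2(q_*)}\Bigr\}\,q_*^\circ,\\
M_{\infty,c}(\mathbf q)&=K_{g/c}\,q_* ,
\end{aligned}
$$
with value $v$ when $q_*$ is constant. Each rule returns $q_*$ on $\mathcal R_{p,c}$. At a tie it returns the one-step target $v$, whichever greedy entry is used.

**Theorem 4.1 (Optimal modulus above a gap).** In every MDP, for $p\in\{1,2,\infty\}$ and $c>0$,
$$\min\{\operatorname{Lip}_p(\mathcal S):\ \mathcal S\text{ is a lift exact on }\mathcal R_{p,c}\}=\gamma L_p(c),$$
where $L_p$ is given in Table 1. The minimum is attained by $\mathscr T_{M_{p,c}}$. In particular, such a lift can be a contraction if and only if $c>c_p(\gamma)$.

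| $p$ | spread | $L_p(c)$ | $c_p(\gamma)$ | $c_p(0.9)$ |
|---|---|---|---|---|
| $1$ | mean absolute deviation | $1+2/\log(1+c)$ | $e^{2\gamma/(1-\gamma)}-1$ | $\approx6.6\cdot10^7$ |
| $2$ | standard deviation | $\sqrt{1+4/c^2}$ | $2\gamma/\sqrt{1-\gamma^2}$ | $\approx4.13$ |
| $\infty$ | range | $1+2/c$ | $2\gamma/(1-\gamma)$ | $18$ |

*Table 1: Optimal moduli and contraction thresholds.*

In terms of the horizon $1/(1-\gamma)$, the three thresholds grow exponentially, as a square root, and linearly. The exponential one comes from rare large losses, which have a small mean absolute deviation. It depends on that choice of spread: we also prove that the range-based rule $M_{\infty,c}$ is $(1+2/c)$-Lipschitz in every $W_p$.

Theorem 4.1 shows that Theorem 3.2(3) is asymptotically tight as $\kappa\downarrow\gamma$. Take $\mathcal S=\mathscr T_{M_{2,c}}$ and $\mu=\mu[(u,-c,\dots,-c)]$, with $Eu=0$ and $s_2(u)=1$. The left side is at least $\gamma$, and the right side is $\gamma(1+4/c)$.

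### 4.2 Fixed points

Call an MDP *$(p,c)$-separated* if it has a unique optimal policy $\pi^*$ and $\mu_{\pi^*}^{(x,\cdot)}\in\mathcal R_{p,c}$ for all $x$.

**Proposition 4.2 (Recovering the return distribution).** Let $p\in\{1,2,\infty\}$.

1. If $c>c_p(\gamma)$, then in every MDP the iterates of $\mathscr T_{M_{p,c}}$ converge geometrically in $\overline W_p$ to a unique fixed point $\mu_{p,c}$. For every optimal policy $\pi$, entrywise,
$$\nu_*\le_{\rm cx}\mu_{p,c}\le_{\rm cx}\mu_\pi .$$
If the MDP is $(p,c)$-separated, then $\mu_{p,c}=\mu_{\pi^*}$.
2. If $0<c\le c_p(\gamma)$, there is no rule $M$ such that $\mathscr T_M$ is a $\overline W_p$-contraction with fixed point $\mu_{\pi^*}$ in every $(p,c)$-separated MDP with $k$ actions and discount $\gamma$.

### 4.3 Exactness when all actions agree

The rules above erase randomness at ties, even between identical distributions. One might instead require exactness on the *diagonal* $\{(q,\dots,q):q\in\mathcal Q\}$, where the choice of action is irrelevant. Define
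$$\Lambda_p(k)=\sup\Bigl\{\bigl\|f+\tfrac{k-1}{k}(h-f)^\circ\bigr\|_p:\ \|f\|_p\le1,\ \|h\|_p\le1\Bigr\}.$$

**Theorem 4.3 (Optimal modulus on the diagonal).** In every MDP and for $1\le p\le\infty$, the smallest value of $\operatorname{Lip}_p$ among lifts exact on the diagonal is $\gamma\Lambda_p(k)$. It is attained, for all $p$ at once, by the rule
$$M_{\rm bar}(\mathbf q)=v(\mathbf q)+\frac1k\sum_aq_a^\circ .$$
Moreover,
$$\Lambda_1(k)=\Lambda_\infty(k)=3-\frac2k,\qquad\Lambda_2(k)=\sqrt{\frac{2k}{k+1}} .$$

The optimal rule is the Wasserstein barycenter of the entries (Agueh & Carlier, 2011), translated to the greedy mean. Whatever the number of actions, no lift exact on the diagonal contracts $\overline W_1$ or $\overline W_\infty$ when $\gamma\ge1/2$. None contracts $\overline W_2$ when $\gamma\ge\sqrt3/2$.

## 5 Conclusion

For $1<p<\infty$, the one-step operator is determined by its values on point masses and its contraction modulus. A larger modulus allows more of the distribution to be kept, and Theorems 4.1 and 4.3 give the exact trade-off. Our lower bounds concern global contraction in $\overline W_p$. They do not exclude convergence without contraction, or contraction in other metrics. We have not determined the analogue of Table 1 for $p\notin\{1,2,\infty\}$.

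## A Proof of Theorem 3.2

Let $\mathcal S$ be a lift. In the setting of part 1, put $\beta=0$. In that of part 3, put $p=2$ and $\beta=\sqrt{\kappa^2-\gamma^2}$. Define the pseudometric
$$\Delta(\mu,\mu')=\max_{x,a}\bigl\|\bigl((\mathcal S\mu')^{(x,a)}-(\mathcal S\mu)^{(x,a)}\bigr)^\circ\bigr\|_p .$$

**Lemma A.1.**

(a) If $V_{\mu'}=V_\mu+t$ for a constant $t$ and $\overline W_p(\mu,\mu')\le|t|$, then $\Delta(\mu,\mu')\le\beta|t|$.

(b) Suppose each state $x$ has an action $a(x)$ that is greedy for both $\mu$ and $\mu'$, with $\mu^{(x,a(x))}=\mu'^{(x,a(x))}$. Then $\Delta(\mu,\mu')\le\beta\,\overline W_p(\mu,\mu')$.

*Proof.* (a) The function $D=(\mathcal S\mu')^{(x,a)}-(\mathcal S\mu)^{(x,a)}$ has mean $\gamma t$. In the first setting, $\|D\|_p\le|ED|$ with $p>1$, which forces $D$ to be constant. In the second, $\|D^\circ\|_2^2=\|D\|_2^2-\gamma^2t^2\le\beta^2t^2$.

(b) Let $d=\overline W_p(\mu,\mu')$. Define $\mu''$ as $\mu+d/2$ at the pairs $(x,a(x))$ and as $(\mu+\mu')/2$ elsewhere. Then $V_{\mu''}=V_\mu+d/2=V_{\mu'}+d/2$, and $\mu''$ is within $d/2$ of both $\mu$ and $\mu'$. Apply (a) twice. ∎

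Given $\mu$, choose in each state a greedy action $a(x)$, and an action $b(x)$ of largest mean among the others.

**Part 1.** Obtain $\mu_1$ from $\mu$ by replacing each entry $(x,a)$ with $a\ne a(x)$ by the constant $V_\mu(x)$. Let $\mu_2^{(x,a)}=V_\mu(x)$ for all $a$. Lemma A.1(b) applies to $(\mu,\mu_1)$ with the actions $a(x)$, and to $(\mu_1,\mu_2)$ with the actions $b(x)$. Thus $\Delta(\mu,\mu_2)=0$. The outputs also have equal means, so $\mathcal S\mu=\mathcal S\mu_2$, which depends only on $V_\mu$.

**Part 2.** If the lift in part 1 is exact on point masses, then $\mathcal S\mu=\mathcal T\mu_2=\mathscr T\mu$. It remains to show that, for $1<p<\infty$, any operator $\mathcal S$ exact on point masses with $\operatorname{Lip}_p(\mathcal S)\le\gamma$ is a lift.

For bounded $f$, a Taylor expansion gives
$$\|f+t\|_p=|t|+\operatorname{sign}(t)\,Ef+o(1)\qquad(|t|\to\infty).\tag{2}$$
Let $\eta_t$ have the constant entries $Q_\mu(x,a)+t$. By (2), $\overline W_p(\mu,\eta_t)=|t|+o(1)$. By exactness, $\mathcal S\eta_t=\mathscr T\mu+\gamma t$. Hence $f=(\mathscr T\mu)^{(x,a)}-(\mathcal S\mu)^{(x,a)}$ satisfies $\|f+\gamma t\|_p\le\gamma|t|+o(1)$. Using (2) for both signs of $t$ gives $Ef=0$. Since $\mathscr T$ is a lift, so is $\mathcal S$.

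**Part 3.** Write $\bar g$ and $\bar s$ for the two maxima in the statement. We make three successive changes to $\mu$.

1. Replace every entry other than $(x,a(x))$ by its mean. By Lemma A.1(b), this costs at most $\beta\bar s$ in $\Delta$.
2. Set each entry $(x,b(x))$ to the constant $V_\mu(x)-\bar g/2$, and lower all other entries by $\bar g/2$. The entry $(x,b(x))$ moves by $g(\mu^{(x,\cdot)})-\bar g/2\in[-\bar g/2,\bar g/2]$. By Lemma A.1(a), this costs at most $\beta\bar g/2$.
3. Now $b(x)$ is greedy. Replace each entry $(x,a(x))$ by its mean. By Lemma A.1(b), this costs at most $\beta\bar s$.

The resulting $\mu'$ has constant entries and $V_{\mu'}=V_\mu-\bar g/2$. So $\mathcal S\mu'=\mathscr T\mu-\gamma\bar g/2$. Since $\mathcal S\mu$ and $\mathscr T\mu$ have equal means,
$$\overline W_2(\mathcal S\mu,\mathscr T\mu)=\Delta(\mu,\mu')\le\beta(\bar g/2+2\bar s).\qquad∎$$

## B Proof of Theorem 4.1

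By Lemma 3.1, it suffices to show that $\operatorname{Lip}_p(M_{p,c})\le L_p(c)$, and that every rule exact on $\mathcal R_{p,c}$ has $\operatorname{Lip}_p\ge L_p(c)$. The thresholds then follow by solving $\gamma L_p(c)<1$.

### B.1 Upper bounds

Let $C_a=\{\mathbf q:Eq_a=v(\mathbf q)\}$, a convex set. Any segment of profiles splits into finitely many subsegments, each contained in one $C_a$, and $d_p$ is additive along segments. So it suffices to prove a Lipschitz bound on each $C_a$.

Fix $\mathbf q,\mathbf q'\in C_a$ at distance $d$. Write $q=q_a$ and $q'=q'_a$, and let $g,g'$ be the two gaps. Then $|g-g'|\le2d$.

**Case $p=2$.** For $\rho\ge0$, let $P_\rho$ be the radial projection onto the ball of radius $\rho$ in $L^2$. We claim that
$$\|P_\rho u-P_{\rho'}u'\|_2^2\le\|u-u'\|_2^2+(\rho-\rho')^2.\tag{3}$$
If $u,u'$ have norms $s,s'$ and angle $\alpha$, then $\|u-u'\|_2^2=(s-s')^2+2ss'(1-\cos\alpha)$. Projection replaces $s,s'$ by $\min(s,\rho),\min(s',\rho')$. The second term does not increase, and the first becomes at most $(s-s')^2+(\rho-\rho')^2$. This proves (3).

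Since $M_{2,c}(\mathbf q)=Eq+P_{g/c}\,q^\circ$, orthogonality and (3) give
$$\|M_{2,c}(\mathbf q)-M_{2,c}(\mathbf q')\|_2^2\le(Eq-Eq')^2+\|q^\circ-q'^\circ\|_2^2+\frac{4d^2}{c^2}\le\Bigl(1+\frac4{c^2}\Bigr)d^2 .$$

**Case $p=1$.** The bound is clear if $q$ and $q'$ are both constant. Otherwise let $\mathbf q_t=(1-t)\mathbf q+t\mathbf q'$, with $a$-th entry $q_t$, gap $g_t$ and spread $\sigma_t=s_1(q_t)$. A sum of nondecreasing functions is constant only if both are, so $\sigma_t>0$ for $0<t<1$. Both $g_t$ and $\sigma_t$ are $2d$-Lipschitz in $t$. Hence, for almost every $t$,
$$\Bigl|\frac{\mathrm d}{\mathrm dt}\log\Bigl(1+\frac{g_t}{\sigma_t}\Bigr)\Bigr|=\frac{|\dot g_t\sigma_t-g_t\dot\sigma_t|}{\sigma_t(\sigma_t+g_t)}\le\frac{2d}{\sigma_t}.$$
Write $M_t=M_{1,c}(\mathbf q_t)=Eq_t+\lambda_tq_t^\circ$, with $\lambda_t\in[0,1]$. This curve lies in the span of $1,q,q'$. It is locally Lipschitz on $(0,1)$. It is also continuous on $[0,1]$, because $\|\lambda_tq_t^\circ\|_1\le\sigma_t$ near an endpoint where $\sigma_t$ vanishes. Almost everywhere,
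$$\|\dot M_t\|_1\le\|(1-\lambda_t)E\dot q_t+\lambda_t\dot q_t\|_1+|\dot\lambda_t|\,\sigma_t\le d+\frac{2d}{\log(1+c)}.$$
Integrating over $t$ gives the bound.

**Case $p=\infty$.** The next lemma, with $w=g/c$ and $w'=g'/c$, gives $\operatorname{Lip}_p(M_{\infty,c})\le1+2/c$ for every $1\le p\le\infty$.

**Lemma B.1.** The map $K_w$ is well defined. It satisfies $K_0q=Eq$ and $K_wq\le_{\rm cx}q$, and $K_wq=q$ if $s_\infty(q)\le w$. For $1\le p\le\infty$,
$$\|K_wq-K_{w'}q'\|_p\le\|q-q'\|_p+|w-w'| .$$

*Proof.* Clipping $q$ to $[\ell,\ell+w]$ changes its mean by
$$\psi(\ell;q,w)=E(\ell-q)_+-E(q-\ell-w)_+ .$$
This is continuous and nondecreasing in $\ell$, with limits $\pm\infty$, so it has a root. Two roots give ordered functions with equal means, hence the same function. The claims for $w=0$ and for $s_\infty(q)\le w$ follow.

The map $K_w$ commutes with adding constants. It also preserves order. Indeed, if $q\le q'$ and $\ell$ is a root for $q$, then $\psi(\ell;q',w)\le0$, so $q'$ has a root $\ell'\ge\ell$.

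We now use the argument of Crandall and Tartar. For $t\in\mathbb R$ and $\bar q=\max(q,q'+t)$,
$$E(K_wq-K_wq'-t)_+\le E\bigl(K_w\bar q-K_w(q'+t)\bigr)=E(q-q'-t)_+ .$$
The two differences have the same mean, so $K_wq-K_wq'\le_{\rm cx}q-q'$. This gives $\|K_wq-K_wq'\|_p\le\|q-q'\|_p$ for all $p$. Taking $q'=0$ gives $K_wq\le_{\rm cx}q$.

Finally, let $w'=w+e$ with $e\ge0$, and let $\ell$ be a root for $(q,w)$. Then $\psi(\ell-e;q,w')\le0\le\psi(\ell;q,w')$, so $(q,w')$ has a root in $[\ell-e,\ell]$. Both ends of the clipping interval move by at most $e$. Hence $\|K_wq-K_{w'}q\|_\infty\le e$. ∎

### B.2 Lower bounds

Let $M$ be an $L$-Lipschitz rule exact on $\mathcal R_{p,c}$. We first observe that
$$M(\mathbf q)\text{ is the constant }v(\mathbf q)\text{ whenever some greedy entry of }\mathbf q\text{ is constant.}\tag{4}$$
Indeed, raising that entry by $\varepsilon>0$ produces a profile in $\mathcal R_{p,c}$, and we can let $\varepsilon\to0$.

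**Cases $p=2$ and $p=\infty$.** Take $u\in\mathcal Q$ with $Eu=0$ and $s_p(u)=1$. By (4) and exactness,
$$M(u,0,\dots,0)=0,\qquad M\bigl(u+\tfrac c2,-\tfrac c2,\dots,-\tfrac c2\bigr)=u+\tfrac c2 .$$
The two profiles are at distance $c/2$, so $L\ge\|1+2u/c\|_p$. For $p=2$, this equals $\sqrt{1+4/c^2}$. For $p=\infty$, take $u=\mathbf 1_{(1-\varepsilon,1)}-\varepsilon$ and let $\varepsilon\to0$ to get $L\ge1+2/c$.

**Case $p=1$.** We use a cube of profiles, built from rare losses at $n$ different scales. Take $n$ large enough that $m=\lfloor n/(1+c)\rfloor\ge1$, and note that $m<n$. For $0<\varepsilon<1$ and $1\le i\le n$, set
$$e_i=\varepsilon^{-i}\mathbf 1_{(0,\varepsilon^i]},\qquad J_i=(\varepsilon^{i+1},\varepsilon^i].$$
The $J_i$ are disjoint, $Ee_i=1$, and $\int_{J_i}e_i=1-\varepsilon$. For $I\subseteq\{1,\dots,n\}$, let $J_I=\bigcup_{i\in I}J_i$ and
$$\mathbf q_I=\Bigl(-\sum_{i\in I}e_i,\ |I|-2n,\ \dots,\ |I|-2n\Bigr),\qquad F_I=-M(\mathbf q_I).$$
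The first entry is nondecreasing and greedy. Its mean is $-|I|$, and its spread $s_1$ is at most $2|I|$. The gap is $2(n-|I|)$. In particular $EF_I=|I|$. For $1\le l\le n$, define
$$\phi_l=\min_{|I|=l}\ \frac1l\int_{J_I}F_I .$$

*Level $m$.* If $|I|=m$, then $2(n-m)\ge2cm$, so $\mathbf q_I\in\mathcal R_{1,c}$. Thus $F_I=\sum_{i\in I}e_i$, and $\phi_m\ge1-\varepsilon$.

*Level $n$.* If $|I|=n$, all entries are tied, so $F_I=n$ by (4). Since $J_I\subseteq(0,\varepsilon]$, we get $\phi_n\le\varepsilon$.

*From one level to the next.* Let $|I|=l\ge2$ and $j\in I$. We have $d_1(\mathbf q_I,\mathbf q_{I\setminus\{j\}})=1$. So $F_I-F_{I\setminus\{j\}}$ has integral $1$ and $L^1$ norm at most $L$. Its negative part therefore has integral at most $\theta=(L-1)/2$. Consequently,
$$\int_{J_{I\setminus\{j\}}}F_I\ \ge\ \int_{J_{I\setminus\{j\}}}F_{I\setminus\{j\}}-\theta\ \ge\ (l-1)\phi_{l-1}-\theta .$$
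Summing over $j\in I$ counts each $J_i$ with $i\in I$ exactly $l-1$ times on the left. Dividing by $l(l-1)$ gives
$$\phi_l\ge\phi_{l-1}-\frac{\theta}{l-1}.$$

Combining the three estimates yields
$$\theta\sum_{l=m}^{n-1}\frac1l\ge1-2\varepsilon .$$
Let $\varepsilon\to0$ and then $n\to\infty$. The sum tends to $\log(1+c)$, so $L\ge1+2/\log(1+c)$. ∎

## C Proof of Proposition 4.2

**Part 1.** Write $M=M_{p,c}$. For every greedy entry $q_a$ of $\mathbf q$,
$$v(\mathbf q)\le_{\rm cx}M(\mathbf q)\le_{\rm cx}q_a.\tag{5}$$
This follows from Jensen's inequality, together with Lemma B.1 when $p=\infty$.

In particular, $M(\mathbf q)$ is supported in the convex hull of the support of $q_a$. Hence $\mathscr T_M$ preserves the collections supported in $[-B,B]$, where $B=\|r\|_\infty/(1-\gamma)$. These form a complete metric space, so Banach's theorem gives a fixed point $\mu=\mu_{p,c}$. The contraction holds on all of $\mathcal D$, which gives uniqueness and geometric convergence from any starting point. As $\mathscr T_M$ is a lift, $Q_\mu=Q^*$.

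Conditioning on $X'$ in (1), the left inequality of (5) gives $\nu_*\le_{\rm cx}\mu$. An optimal policy $\pi$ only uses actions greedy for $Q^*$, so the right inequality gives $\mu\le_{\rm cx}\mathcal T^\pi\mu$. The operator $\mathcal T^\pi$ preserves the convex order. Thus $\mu\le_{\rm cx}(\mathcal T^\pi)^n\mu$ for all $n$, and the right side converges to $\mu_\pi$ in $\overline W_\infty$.

If the MDP is separated, exactness gives $\mathscr T_M\mu_{\pi^*}=\mathcal T^{\pi^*}\mu_{\pi^*}=\mu_{\pi^*}$, so $\mu=\mu_{\pi^*}$.

**Part 2.** Suppose such a rule $M$ exists. Let $\mathbf q\in\mathcal R_{p,c}$ have finitely supported entries. Build an MDP with states $x_0$, $x_1$, and one state $y_z$ for each atom $z$ of an entry of $\mathbf q$:

- At $y_z$, all actions stay in $y_z$. Action $1$ pays $0$ and the others pay $-1$.
- At $x_1$, action $a$ draws $z$ from the law $q_a$, pays $z$ and moves to $y_z$.
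- At $x_0$, all actions lead to $x_1$. Action $1$ pays $0$ and the others pay $-b$, where $b>c\gamma s_p(q_*)$.

The optimal policy is unique. The profiles of $\mu_{\pi^*}$ at $y_z$, $x_1$ and $x_0$ are respectively
$$(0,-1,\dots,-1),\qquad\mathbf q,\qquad(\gamma q_*,\gamma q_*-b,\dots,\gamma q_*-b).$$
So the MDP is $(p,c)$-separated.

For every $\mu$ we have $(\mathscr T_M\mu)^{(x_0,1)}=\gamma M(\mu^{(x_1,\cdot)})$. Contractivity therefore gives $\gamma\operatorname{Lip}_p(M)<1$, and the fixed-point equation gives $M(\mathbf q)=q_*$.

For a general $\mathbf q\in\mathcal R_{p,c}$, replace each $q_a$ by its conditional expectation given $\lfloor q_a/\varepsilon\rfloor$. The result is nondecreasing, takes finitely many values and is uniformly within $\varepsilon$ of $q_a$. It has the same mean and no larger spread, so the new profile lies in $\mathcal R_{p,c}$. By continuity, $M$ is exact on all of $\mathcal R_{p,c}$. Appendix B.2 then gives $\gamma\operatorname{Lip}_p(M)\ge\gamma L_p(c)\ge1$, a contradiction. ∎

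## D Proof of Theorem 4.3

By Lemma 3.1, we may again work with rules. Put $\rho=(k-1)/k$ and
$$G(f,h)=f+\rho(h-f)^\circ=Ef+\tfrac1kf^\circ+\rho h^\circ .$$

### D.1 Upper bound

The map $M_{\rm bar}$ is a rule, and it is exact on the diagonal. For $\mathbf q,\mathbf q'\in C_a$,
$$M_{\rm bar}(\mathbf q')-M_{\rm bar}(\mathbf q)=G(f,h),\qquad f=q_a'-q_a,\quad h=\frac1{k-1}\sum_{b\ne a}(q_b'-q_b).$$
Both $f$ and $h$ have norm at most $d_p(\mathbf q,\mathbf q')$. Splitting segments as in Appendix B.1 gives $\operatorname{Lip}_p(M_{\rm bar})\le\Lambda_p(k)$.

### D.2 Lower bound

Let $M$ be an $L$-Lipschitz rule exact on the diagonal. We average it into the barycenter rule without increasing $L$. We use the Markov–Kakutani theorem: a commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.

Fix $N$. Let $H\subset L^p(0,1)$ be the space of functions constant on each of $N$ equal subintervals, and let $H_0$ be its mean-zero subspace. The conditional expectation $\Pi$ onto $H$ preserves means and has norm one.

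Let $\mathcal K_0$ be the set of $L$-Lipschitz maps $F:(H^k,d_p)\to H$ such that
$$EF(\mathbf y)=\max_aEy_a,\qquad F(y,\dots,y)=y.\tag{6}$$
This set is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence.

*Step 1: $\mathcal K_0$ is nonempty.* Choose $\zeta\in H_0$ with strictly increasing values, and set
$$F_R(\mathbf y)=\Pi M(R\zeta+y_1,\dots,R\zeta+y_k)-R\zeta .$$
On any bounded subset of $H^k$, the arguments of $M$ are nondecreasing once $R$ is large. There $F_R$ is defined, is $L$-Lipschitz and satisfies (6). As $R\to\infty$, a subsequence converges locally uniformly to an element of $\mathcal K_0$.

*Step 2: common translations.* For $z\in H$, put
$$(A_zF)(\mathbf y)=F(y_1+z,\dots,y_k+z)-z.$$
These are commuting continuous affine self-maps of $\mathcal K_0$. Their common fixed points form a nonempty compact convex set $\mathcal K_1$.

*Step 3: centered translations.* For $\mathbf u\in H_0^k$, put
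$$(B_{\mathbf u}F)(\mathbf y)=F(\mathbf y+\mathbf u)-F(\mathbf u).$$
Let $F\in\mathcal K_1$. Then $B_{\mathbf u}F$ satisfies the first identity in (6) because $EF(\mathbf u)=0$. It satisfies the second, and is fixed by every $A_z$, because $F$ is fixed by every $A_z$. So $B_{\mathbf u}$ maps $\mathcal K_1$ to itself. Also $B_{\mathbf u}B_{\mathbf u'}=B_{\mathbf u+\mathbf u'}$. The common fixed points therefore form a nonempty convex set $\mathcal K_2$, whose elements satisfy
$$F(\mathbf y+\mathbf u)=F(\mathbf y)+F(\mathbf u)\qquad(\mathbf y\in H^k,\ \mathbf u\in H_0^k).\tag{7}$$

*Step 4: permutations.* The set $\mathcal K_2$ is stable under permuting the $k$ arguments. It is also stable under conjugation by permutations of the $N$ intervals, which are mean-preserving isometries of $H$. Averaging over this finite group gives an invariant $F\in\mathcal K_2$.

By (7) and continuity, $F$ is linear on $H_0^k$. Symmetry in the arguments and (6) then give $F(\mathbf u)=F(\bar u,\dots,\bar u)=\bar u$, where $\bar u=\frac1k\sum_au_a$. If $\mathbf y$ has constant entries, then $F(\mathbf y)$ is invariant under permutations of the intervals, so it is the constant $\max_ay_a$. By (7),
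$$F(\mathbf y)=\max_aEy_a+\frac1k\sum_ay_a^\circ\qquad\text{for all }\mathbf y\in H^k .$$

*Step 5: testing.* Let $\|f\|_p,\|h\|_p\le1$. Comparing the values of $F$ at $(3,0,\dots,0)$ and at $(3+\Pi f,\Pi h,\dots,\Pi h)$ gives $\|\Pi G(f,h)\|_p\le L$. As $N\to\infty$ through powers of two, $\Pi G(f,h)\to G(f,h)$ almost everywhere. Hence $\|G(f,h)\|_p\le L$, by Fatou's lemma when $p<\infty$ and directly when $p=\infty$. Thus $L\ge\Lambda_p(k)$.

### D.3 Values of the constant

For $p=2$, let $\|f\|_2,\|h\|_2\le1$ and $s=\|f^\circ\|_2$. Then
$$\|G(f,h)\|_2^2\le1-s^2+\frac{(s+k-1)^2}{k^2}.$$
Equality holds when $h$ is a centered unit vector and $f=\sqrt{1-s^2}+sh$. The right side is maximal at $s=1/(k+1)$, where it equals $2k/(k+1)$.

For any $p$, the identity $G(f,h)=\frac1kf+\rho Ef+\rho h^\circ$ gives $\Lambda_p(k)\le1+2\rho=3-2/k$. To approach this value, take $f=1$. For $p=1$ use $h=-\varepsilon^{-1}\mathbf 1_{(0,\varepsilon)}$, and for $p=\infty$ use $h=2\cdot\mathbf 1_{(0,\varepsilon)}-1$. In both cases $\|G(f,h)\|_p\to1+2\rho$ as $\varepsilon\to0$. ∎
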